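# Independent Component Analysis in Gaussian Noise when the Source Distributions Change Every Three Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawanabe and Murata (2000) estimated the mixing matrix of the noisy ICA model by an estimating function that is unbiased for all distributions of i.i.d. sources. We allow the source distributions to change arbitrarily from one known block of three observations to the next. The mixing matrix has full column rank, the noise covariance is constant, and the sources have zero means and bounded average power. We construct an estimating function whose expectation has no spurious root and has an injective derivative. The only further condition concerns sources that are asymptotically Gaussian in almost all blocks, and it is needed for identifiability even with arbitrarily long blocks. The estimator is $\sqrt T$-consistent when the noise covariance is completely unknown. When factor analysis is used as a first stage, the condition is weaker and the first-stage error is added to the rate. The number three is optimal: with blocks of two observations and at least two sources, no estimator is consistent throughout the model.

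## 1 Introduction

The noisy model of independent component analysis (ICA) is

$$x=As+\xi ,$$

where $A$ is an unknown $n\times m$ matrix, the components of $s$ are independent, and $\xi\sim N(0,\Sigma)$. Building on the semiparametric theory of Amari and Cardoso (1997), Kawanabe and Murata (2000) estimate $A$ from $T$ i.i.d. observations in two stages. Factor analysis gives $\Sigma$ and the signal subspace, and equations in $(3,1)$-type Hermite polynomials give the columns. Their Theorem 8 and its proof assert that these equations are unbiased, single out the true matrix, and have a nonsingular derivative. Eighth moments are assumed.

The last two properties need more than non-Gaussianity. If $s_1$ and $s_2$ have the same distribution, then

$$\mathrm E[(s_1+s_2)^3(s_1-s_2)]=\mathrm E[(s_1+s_2)(s_1-s_2)^3]=0,$$

so the equations also hold after a rotation by $45^\circ$.

For i.i.d. data, later methods have removed most restrictions. Voss et al. (2015) allow an arbitrary unknown $\Sigma$. Characteristic functions avoid conditions on kurtosis (Eriksson and Koivunen, 2003; Chen and Bickel, 2005), and Kumar et al. (2024) give a noise-corrected independence score that identifies $A$ under second moments. See Forré (2026) for a recent account of identifiability.

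Less is known when the source distributions change. Pham and Cardoso (2001), Pfister et al. (2019), Bi et al. (2026) and Xu et al. (2026) exploit changes of scale between segments or environments. Kawanabe and Müller (2005) show that many estimating functions remain valid under dependent random scales. Mesters and Zwiernik (2024) and Ribot et al. (2025) identify $A$ for dependent components under genericity conditions on a moment or cumulant tensor, and such conditions can be applied to the pooled data.

These approaches need information in either the pooled distribution or the changing covariances, and both can be uninformative. Let $\phi$ be the standard normal density. Take a nonzero even $g$ with $|g|\le1$ that is orthogonal to $1$ and $s^2$ under $\phi$. Give each source, in each block of time, the density $\phi(1\pm g)$ with an independent fair sign. Every source is then non-Gaussian in every block, but the covariance never changes and the pooled distribution is exactly Gaussian.

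We extend the theorem of Kawanabe and Murata to a model in which every block has its own unknown source distributions. The number of nuisance functions thus grows in proportion to $T$, as in the problem of Neyman and Scott (1948). We assume known blocks, rank $A=m$, constant $\Sigma$, zero means and bounded average power, and prove the following.

1. With **three** observations per block, one fixed estimating function has all three properties above, under an admissibility condition that is necessary for identifiability at every block length (Theorems 1–3).
2. The resulting estimator has error $O_p(T^{-1/2})$ for an arbitrary unknown $\Sigma$. If factor analysis is used, its error is added (Theorem 4). For i.i.d. data and factor analysis, admissibility is the usual condition of at most one Gaussian source.
3. With **two** observations per block and $m\ge2$, no estimator is consistent throughout the model, even if $\Sigma$ is known and no source is ever Gaussian (Theorem 5). The obstruction comes from the root system $F_4$.

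The new content is the result for changing distributions and its optimality, not the i.i.d. special case.

Section 2 describes the model and proves three lemmas. Section 3 studies the estimating function, and Section 4 the estimator. Section 5 treats blocks of length two. Related work and limitations are discussed in Section 6.

## 2 Mathematical Preliminaries

### 2.1 A Semiparametric Model with Changing Sources

We observe $B$ blocks of length $L$, so that $T=LB$:

$$x_b(l)=A^*s_b(l)+\xi_b(l),\qquad b=1,\dots,B,\quad l=1,\dots,L. \tag{2.1}$$

The matrix $A^*$ belongs to the set $\mathcal A$ of $n\times m$ matrices of rank $m$ with unit columns. Two such matrices are *equivalent* if they differ only in the order and signs of their columns. For $A\in\mathcal A$, write $a_j$ for the columns of $A$ and $w_j^{\mathrm T}$ for the rows of $W=(A^{\mathrm T}A)^{-1}A^{\mathrm T}$. Put $P=AW$.

All source components and all noise vectors $\xi_b(l)\sim N(0,\Sigma^*)$ are independent. The $j$-th component of $s_b(l)$ has a distribution $\kappa_j^{(b)}$ with mean zero. The sequence $\kappa^{(b)}=(\kappa^{(b)}_1,\dots,\kappa^{(b)}_m)$ is deterministic; random sequences are covered by conditioning. Let $G_B$ be its empirical distribution over the first $B$ blocks, and let $v_j=v_j(\kappa)$ be the variance of $\kappa_j$. We assume

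$$\sup_B\int\sum_j v_j\,\mathrm dG_B<\infty . \tag{2.2}$$

The zero-mean distributions with variance at most a given constant form a weakly compact set. Hence $(G_B)$ is tight. Under each weak limit point $G$, the $\kappa_j$ have mean zero almost surely and $\mathrm E_G[v_j]<\infty$. All laws $G$ of $\kappa$ below have these two properties. The components of $\kappa$ may be dependent under $G$.

We treat two cases.

- **Case F.** A first stage, such as factor analysis, estimates $\Sigma^*$ and the covariance of the signal part. Put $\tilde v_j=v_j$.
- **Case U.** Nothing is known about $\Sigma^*$. Put $\tilde v_j=v_j-\mathrm E_G[v_j]$.

**Definition 1** Source $j$ is *$G$-Gaussian* if $\kappa_j$ is Gaussian, possibly degenerate, for $G$-almost all $\kappa$. The law $G$ is *admissible* if the functions $\tilde v_j$ of the $G$-Gaussian sources are nonzero and pairwise linearly independent in $L^1(G)$.

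In particular, $G$ is admissible if each source is non-Gaussian with positive probability. For Gaussian sources, the conditions are of the kind used by Pham and Cardoso (2001) and Pfister et al. (2019).

**Remark** Let $n\ge2$ and let $\Sigma^*$ be positive definite. Then admissibility is necessary for identifiability at every $L$. If a $G$-Gaussian source has $\tilde v_j=0$, move $a_j$ slightly. If two have $\tilde v_k=c\tilde v_j$ with $c\ne0$, move $a_j,a_k$ by a small ordinary or hyperbolic rotation preserving $a_ja_j^{\mathrm T}+ca_ka_k^{\mathrm T}$. In case F, the covariance contributed by these Gaussian sources is unchanged. In case U, it changes by a small nonrandom matrix, which can be absorbed into $\Sigma^*$. The distribution of $x$ given $\kappa$ is therefore unchanged.

### 2.2 Random Characteristic Functions

Let $\varphi_j$ be the characteristic function of $\kappa_j$. It is twice continuously differentiable, with $\varphi_j'(0)=0$ and $|\varphi_j'|\le\sqrt{v_j}$. On a neighbourhood of zero, which may depend on $\kappa$, define

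$$\psi_j=-\varphi_j'/\varphi_j,\qquad r_j(t)=\psi_j(t)-v_jt .$$

Then $r_j(0)=r_j'(0)=0$. A characteristic function that agrees with a Gaussian one near zero agrees with it everywhere. Thus $r_j$ vanishes near zero exactly when $\kappa_j$ is Gaussian.

**Lemma 1** Let $\chi(u)=e^{q(u)}\prod_j\varphi_j(c_j^{\mathrm T}u)$, where the vectors $c_j$ and the real quadratic form $q$ are nonrandom. Let $\lambda$ be a nonrandom linear combination of finitely many values and first derivatives of $\chi$. If $\mathrm E_G[\lambda\chi(u)]=0$ for all $u$, then $\lambda=0$ almost surely.

**Proof** Both $\lambda$ and, locally in $u$, $\nabla\chi$ are bounded by multiples of $1+\sum_j\sqrt{v_j}\in L^2(G)$. We may therefore differentiate the hypothesis under the expectation. Since $\overline{\chi(u)}=\chi(-u)$, the conjugate $\bar\lambda$ is also a combination of values and first derivatives of $\chi$. Hence $\mathrm E_G|\lambda|^2=0$. □

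When $\lambda$ depends continuously on further arguments, one null set serves for all of them.

For two sources, labelled 1 and 2, and $\tau_1,\tau_2\in\mathbb R^3$, put

$$\Psi(\tau_1,\tau_2)=\mathrm E_G\prod_{l=1}^3\varphi_1(\tau_{1l})\varphi_2(\tau_{2l}),\qquad \alpha=\frac{(1,0,-1)}{\sqrt2}.$$

Write $\nabla_j$ for the gradient in $\tau_j$.

**Lemma 2** Suppose that, for real constants $c_0,c_1,c_2$,

$$\bigl[c_1(\alpha\cdot\tau_2)(\alpha\cdot\nabla_1)+c_2(\alpha\cdot\tau_1)(\alpha\cdot\nabla_2)+c_0(\alpha\cdot\tau_1)(\alpha\cdot\tau_2)\bigr]\Psi\equiv0 .$$

Then $c_1v_1+c_2v_2=c_0$ almost surely, and source $j\in\{1,2\}$ is $G$-Gaussian whenever $c_j\ne0$.

**Proof** Take $\tau_1=(t,t',0)$ and $\tau_2=(u,u',0)$. The derivatives in the third coordinates vanish because the means are zero. We obtain $\mathrm E_G[\lambda\,\varphi_1(t')\varphi_2(u')]=0$, where

$$\lambda=c_1u\varphi_1'(t)\varphi_2(u)+c_2t\varphi_1(t)\varphi_2'(u)+c_0tu\varphi_1(t)\varphi_2(u).$$

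By Lemma 1, almost surely

$$c_1\psi_1(t)/t+c_2\psi_2(u)/u=c_0$$

for all small nonzero $t,u$. Letting $t,u\to0$ gives the first assertion. Varying one argument at a time gives the second. □

### 2.3 Reflections

The next lemma uses the fact that reflections at irrational angles generate continuous rotation groups; compare Eaton and Perlman (1977).

**Lemma 3** Suppose that $\Psi$ is unchanged when the first and third entries of $\tau_1+\tau_2$ are exchanged and $\tau_1-\tau_2$ is held fixed. Then both sources are $G$-Gaussian.

**Proof** Regard $\Psi$ as a function on $\mathbb R^2\otimes\mathbb R^3$. Let $\mathcal R$ be the set of unit vectors whose reflections preserve $\Psi$. It is closed and is mapped to itself by these reflections. Consequently, if the angle between two of its elements is an irrational multiple of $\pi$, it contains the unit circle of their plane.

Put $e=(1,1)/\sqrt2$ and $\beta=(0,1,-1)/\sqrt2$. The definition of $\Psi$ gives $e_1\otimes\alpha,\ e_2\otimes\alpha\in\mathcal R$. The hypothesis gives $e\otimes\alpha\in\mathcal R$, and permuting the three observations gives $e\otimes\beta\in\mathcal R$.

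The angle $\vartheta$ between $e_1\otimes\alpha$ and $e\otimes\beta$ has cosine $1/(2\sqrt2)$. Since $2\cos2\vartheta=-3/2$ is not an algebraic integer, $\vartheta/\pi$ is irrational. So $\mathcal R$ contains the unit circle of the plane $U$ spanned by these two vectors.

The vector $e_2\otimes\alpha$ is not orthogonal to $U$. Its angle with a unit vector of $U$ is therefore an irrational multiple of $\pi$, with countably many exceptions. By closedness, $\mathcal R$ contains the unit sphere of $U+\mathbb R(e_2\otimes\alpha)$. In particular, $\Psi$ is invariant under the rotations of the plane $\mathbb R^2\otimes\alpha$. Lemma 2 applies with $(c_0,c_1,c_2)=(0,1,-1)$. □

## 3 Estimating Functions of Three Observations

Let $L=3$. For a block $X=(x(1),x(2),x(3))$ and $\boldsymbol u=(u_1,u_2,u_3)\in(\mathbb R^n)^3$, put

$$Z(X;\boldsymbol u,\Sigma)=\prod_{l=1}^3\exp\Bigl(\mathrm i\,u_l^{\mathrm T}x(l)+\tfrac12u_l^{\mathrm T}\Sigma u_l\Bigr).$$

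Each factor is the generating function of the contravariant Hermite polynomials used by Kawanabe and Murata, taken at an imaginary argument. Define

$$R_0\boldsymbol u=(Pu_1,u_2,u_3),$$

$$R_j\boldsymbol u=(u_1-d_jw_j,\ u_2,\ u_3+d_jw_j),\qquad d_j=a_j^{\mathrm T}(u_1-u_3),\quad j=1,\dots,m.$$

Thus $R_j$ exchanges the $j$-th coordinates of $A^{\mathrm T}u_1$ and $A^{\mathrm T}u_3$. For $\theta=(A,\Sigma)$, the estimating function $f=(f_0,\dots,f_m)$ is

$$f_j(X;\theta)(\boldsymbol u)=Z(X;\boldsymbol u,\Sigma)-Z(X;R_j\boldsymbol u,\Sigma). \tag{3.1}$$

It takes values in $L^2(e^{-|\boldsymbol u|^4}\mathrm d\boldsymbol u;\mathbb C^{m+1})$, regarded as a real Hilbert space.

In case F, the parameter set is $\Theta=\mathcal A\times\{\Sigma^*\}$, and we put $\Sigma^\circ=\Sigma^*$. In case U, noise along a column of $A$ can be counted as part of that source. We remove this redundancy by putting

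$$\Theta=\{(A,\Sigma):A\in\mathcal A,\ \Sigma=\Sigma^{\mathrm T},\ w_j^{\mathrm T}\Sigma w_j=0\text{ for all }j\},$$

$$\Sigma^\circ=\Sigma^*-\sum_j(w_j^{*\mathrm T}\Sigma^*w_j^*)\,a_j^*a_j^{*\mathrm T}.$$

Here $\Sigma$ is only a correction term and need not be positive semidefinite. In both cases, $\Theta$ is a smooth manifold containing $\theta^\circ=(A^*,\Sigma^\circ)$.

**Theorem 1** For every $\kappa$, we have $\mathrm E_\kappa[f(X;\theta^\circ)]=0$. On compact sets of pairs $(A,\Sigma)$ with rank $A=m$,

$$\|\partial_\theta^kf(X;\theta)\|\le C(1+|X|)^k,\qquad k=0,1,2. \tag{3.2}$$

**Proof** A single factor of $Z$ has expectation

$$\chi(u)=\exp\bigl(\tfrac12u^{\mathrm T}(\Sigma-\Sigma^*)u\bigr)\prod_j\varphi_j(a_j^{*\mathrm T}u). \tag{3.3}$$

At $\theta^\circ$, this is a product of functions of the separate coordinates of $A^{*\mathrm T}u$. Hence $\prod_l\chi(u_l)$ is invariant under every $R_j$. The $k$-th derivatives of (3.1) are bounded pointwise by $C(1+|X|)^ke^{C|\boldsymbol u|^2}$, which gives (3.2). □

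Put $F(\theta)=\mathrm E_G\mathrm E_\kappa[f(X;\theta)]$. This function and its first derivative in $\theta$ are continuous in $\boldsymbol u$. If either vanishes in the Hilbert space, it vanishes for every $\boldsymbol u$.

**Theorem 2** Let $G$ be admissible and $\theta=(A,\Sigma)\in\Theta$. Then $F(\theta)=0$ if and only if $A$ is equivalent to $A^*$ and $\Sigma=\Sigma^\circ$.

**Proof** Sufficiency follows from Theorem 1. Suppose that $F(\theta)=0$.

*Step 1: the subspace.* Set $u_3=0$ in $F_0$. Lemma 1 gives, almost surely,

$$\chi(u)=\chi(Pu)\quad\text{for all }u. \tag{3.4}$$

Let $A^{\mathrm T}z=0$. The derivative of $\chi$ in the direction $z$ vanishes. At $u=tw_j^*$, with $t$ small, this reads

$$(a_j^{*\mathrm T}z)\,\psi_j(t)=t\,z^{\mathrm T}(\Sigma-\Sigma^*)w_j^* .$$

If $a_j^{*\mathrm T}z\ne0$, source $j$ is $G$-Gaussian with a nonrandom variance, which is zero in case F. This contradicts admissibility. Thus $A^*=AM$ with $M=WA^*$ invertible.

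Put $N=M^{-1}$, $\Delta=W(\Sigma-\Sigma^*)W^{\mathrm T}$, and

$$\tilde\chi(\omega)=\chi(W^{\mathrm T}\omega)=e^{\omega^{\mathrm T}\Delta\omega/2}\prod_j\varphi_j\bigl((M^{\mathrm T}\omega)_j\bigr).$$

The equation $F_i=0$ implies that $\mathrm E_G\prod_l\tilde\chi(\omega_l)$ is unchanged when the $i$-th coordinates of $\omega_1$ and $\omega_3$ are exchanged.

*Step 2: an equation for almost every $\kappa$.* If the $i$-th coordinate of $\omega$ is zero, this invariance gives

$$\mathrm E_G[\tilde\chi(\omega+te_i)\tilde\chi(\omega')]=\mathrm E_G[\tilde\chi(\omega)\tilde\chi(\omega')\tilde\chi(te_i)].$$

The right side has derivative zero at $t=0$. By Lemma 1, almost surely $\partial_i\tilde\chi(\omega)=0$ for all such $\omega$. Take logarithmic derivatives near zero and separate the linear part from the remainder. We obtain

$$M\operatorname{diag}(v_j)M^{\mathrm T}-\Delta\quad\text{is diagonal}, \tag{3.5}$$

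$$\sum_jM_{ij}r_j(t_j)=0\quad\text{for all small }(t_j)\text{ with }\sum_jN_{ji}t_j=0. \tag{3.6}$$

*Step 3: sources that are not $G$-Gaussian.* Let $j$ be such a source. Choose $\kappa$ satisfying (3.6) with $\kappa_j$ non-Gaussian. Put $S_i=\{k:N_{ki}\ne0\}$, and consider any $i$ with $M_{ij}\neq0$.

We have $j\in S_i$, since otherwise (3.6) along $e_j$ gives $r_j=0$. For $k\in S_i$, put $g_k(t)=M_{ik}r_k(t/N_{ki})$. If $S_i$ contained distinct indices $j,k,l$, then

$$g_j(t)+g_k(u)+g_l(-t-u)=0.$$

Differentiating in $t$ and setting $u=-t$ would give $g_j'(t)=g_l'(0)=0$, a contradiction. Hence $S_i=\{j\}$ or $S_i=\{j,k\}$. In the latter case $g_j(t)=-g_k(-t)$, so $M_{ik}\ne0$ and $\kappa_k$ is non-Gaussian. Since $\kappa$ can be chosen outside any null set, source $k$ is not $G$-Gaussian.

If $S_i=\{j\}$ for some such $i$, then $Me_j$ is a multiple of $e_i$. Otherwise take $i$ with $S_i=\{j,k\}$. Since $\sum_{i'}N_{ki'}M_{i'j}=0$, there is a second index $i'$ with $M_{i'j}\ne0$ and $S_{i'}=\{j,k\}$. Then $M$ maps $\operatorname{span}(e_j,e_k)$ onto $\operatorname{span}(e_i,e_{i'})$, and all four entries of this block are nonzero.

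Any row or column of one of these blocks determines the block, so distinct blocks are disjoint. Let $I$ be the set of their rows.

*Step 4: $G$-Gaussian sources.* The matrix $D=M\operatorname{diag}(\tilde v_j)M^{\mathrm T}$ is diagonal almost surely. In case F this is (3.5) with $\Delta=0$. In case U it follows from (3.5) by subtracting the expectation. Therefore

$$M_{ij}\tilde v_j=D_{ii}N_{ji}.$$

Let $j$ be $G$-Gaussian and $M_{ij}\ne0$. Since $\tilde v_j\ne0$ in $L^1(G)$, we have $j\in S_i$, so $i\notin I$. Moreover, $\tilde v_j$ is a nonrandom multiple of $D_{ii}$. By admissibility, each row outside $I$ has at most one nonzero entry. After permutations, $M$ is therefore block diagonal, with $1\times1$ blocks and the $2\times2$ blocks of Step 3.

*Step 5: there is no $2\times2$ block.* Suppose that $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ is one, and label its sources 1 and 2. Put $\rho_j(t)=r_j(t)/t$, which tends to zero with $t$. Equation (3.6) gives

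$$ac\,\rho_1(ct)+bd\,\rho_2(dt)=0,\qquad ac\,\rho_1(at)+bd\,\rho_2(bt)=0 .$$

Hence $\rho_1(\eta t)=\rho_1(t)$ near zero, where $\eta=bc/(ad)$. If $|\eta|\ne1$, iteration towards zero gives $\rho_1=0$ near zero almost surely, which is impossible. Invertibility excludes $\eta=1$. So $\eta=-1$.

Set the coordinates of $\omega$ outside the block equal to zero, and call the remaining two $y_1,y_2$. After rescaling these coordinates and the two sources, $\tilde\chi$ becomes

$$\varphi_1(t_1)\varphi_2(t_2)\exp(q_1y_1^2+q_2y_2^2+q_3y_1y_2),\qquad t_1,t_2=\frac{y_1\pm y_2}{\sqrt2},$$

with nonrandom $q_i$. The values of $q_1,q_2$ do not affect the exchange invariance, so we may take both to be $-|q_3|/2$. Since $y_1y_2=(t_1^2-t_2^2)/2$, the exponential then amounts to convolving each source with a fixed Gaussian distribution. Lemma 3 applies to the convolved sources. They, and hence the original sources, are $G$-Gaussian. This is a contradiction.

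Thus $A$ is equivalent to $A^*$. Equation (3.5) shows that $\Delta$ is diagonal, and (3.4) gives $\Sigma-\Sigma^*=A\Delta A^{\mathrm T}$. The definition of $\Theta$ now forces $\Sigma=\Sigma^\circ$. □

**Theorem 3** If $G$ is admissible, the derivative $K$ of $F$ at $\theta^\circ$ is injective on the tangent space of $\Theta$.

**Proof** We omit the stars on $A$ and $W$. In case U, add to source $j$ a Gaussian variable of variance $w_j^{\mathrm T}\Sigma^*w_j$. This preserves admissibility. In both cases, (3.3) at $\theta^\circ$ is now $\chi(u)=\prod_j\varphi_j(a_j^{\mathrm T}u)$.

Suppose that $K(\dot A,\dot\Sigma)=0$, and put $q(u)=u^{\mathrm T}\dot\Sigma u/2$. Differentiate $F_0$ with $u_3=0$ and apply Lemma 1. Almost surely,

$$\chi(u)\{q(u)-q(Pu)\}=\nabla\chi(Pu)^{\mathrm T}\dot Pu .$$

The identity $A^{\mathrm T}P=A^{\mathrm T}$ gives $A^{\mathrm T}\dot P=\dot A^{\mathrm T}(I-P)$. For $u=tw_j+z$ with $A^{\mathrm T}z=0$, we get

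$$\varphi_j(t)\{t\,w_j^{\mathrm T}\dot\Sigma z+q(z)\}=\varphi_j'(t)\,\dot a_j^{\mathrm T}z .$$

At $t=0$ this gives $q(z)=0$. As in Step 1 above, admissibility then gives $\dot a_j^{\mathrm T}z=0$, and so $w_j^{\mathrm T}\dot\Sigma z=0$. Consequently $\dot A=AY$ and $\dot\Sigma=A\Delta A^{\mathrm T}$ for some $m\times m$ matrices $Y$ and $\Delta=\Delta^{\mathrm T}$.

Let $\tau_1,\dots,\tau_m\in\mathbb R^3$ be the rows of the matrix $(\omega_1,\omega_2,\omega_3)$, and put $\Phi=\mathrm E_G\prod_{j,l}\varphi_j(\tau_{jl})$. Differentiate $F_i$ along the path $(A(I+\varepsilon Y),\Sigma^\circ+\varepsilon\dot\Sigma)$, at the arguments $u_l=W^{\mathrm T}(I+\varepsilon Y^{\mathrm T})^{-1}\omega_l$. Moving the arguments does not change the derivative, because $F(\theta^\circ)\equiv0$. We find that

$$\sum_{j,k}\bigl[-Y_{kj}\,\tau_k\cdot\nabla_j+\tfrac12\Delta_{jk}\,\tau_j\cdot\tau_k\bigr]\Phi \tag{3.7}$$

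is invariant under exchange of the first and third entries of any $\tau_i$. In other words, (3.7) is even in each coordinate $\alpha\cdot\tau_i$. So is $\Phi$.

For $j\ne k$, the part of (3.7) that is odd in both $\alpha\cdot\tau_j$ and $\alpha\cdot\tau_k$ must therefore vanish. This part is

$$\bigl[-Y_{kj}(\alpha\cdot\tau_k)(\alpha\cdot\nabla_j)-Y_{jk}(\alpha\cdot\tau_j)(\alpha\cdot\nabla_k)+\Delta_{jk}(\alpha\cdot\tau_j)(\alpha\cdot\tau_k)\bigr]\Phi .$$

Set the other rows equal to zero and apply Lemma 2. We obtain $Y_{kj}v_j+Y_{jk}v_k=-\Delta_{jk}$, and only $G$-Gaussian sources can have nonzero coefficients. In either case, F or U, this gives $Y_{kj}\tilde v_j+Y_{jk}\tilde v_k=0$. Admissibility forces $Y_{kj}=Y_{jk}=\Delta_{jk}=0$.

Finally, the unit length of the columns gives $Y_{jj}=0$, and the constraint on $\Sigma$ gives $\Delta_{jj}=0$. □

## 4 A Noisy ICA Algorithm for Changing Sources

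Let $\bar f(\theta)=B^{-1}\sum_bf(X_b;\theta)$, where $X_b$ is the $b$-th block.

### 4.1 The Estimators

In case F, we keep the two stages of Kawanabe and Murata.

1. Obtain $(A^{(0)},\Sigma^{(0)})$ from the first stage.
2. Minimize $\|\bar f(A,\Sigma^{(0)})\|$ over the matrices $A$ obtained by normalizing the columns of $A^{(0)}Q$, with $Q$ orthogonal.

With $D_B=\operatorname{diag}\bigl((\int v_j\,\mathrm dG_B)^{1/2}\bigr)$, the first-stage error is

$$e_B=\|\Sigma^{(0)}-\Sigma^*\|+\min_Q\|A^{(0)}Q-A^*D_B\|.$$

For i.i.d. sources, diagonal $\Sigma^*$ and an identifiable factor model, Theorem 7 of Kawanabe and Murata states that least squares and maximum likelihood factor analysis give $e_B\to0$. These methods use the data only through the pooled sample covariance.

In case U there is no first stage. We minimize over $\Theta$

$$\|\bar f(\theta)\|+B^{-1/4}J(\theta),\qquad J(\theta)=\|W\|^2+\|\Sigma\|^2, \tag{4.1}$$

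with Frobenius norms in $J$. A minimizer exists because $J$ has compact sublevel sets. In both cases, let $\widehat A$ come from a measurable minimizer, with its columns ordered and signed to be closest to $A^*$.

### 4.2 Convergence

**Theorem 4** Consider model (2.1) with $L=3$. Assume (2.2) and that every weak limit point of $(G_B)$ is admissible for the case considered.

1. In case F, if $e_B\to0$ in probability, then $\|\widehat A-A^*\|=O_p(T^{-1/2}+e_B)$.
2. In case U, $\|\widehat A-A^*\|=O_p(T^{-1/2})$. If $G_B$ converges, then $\sqrt T(\widehat A-A^*)$ is asymptotically normal with mean zero.

**Proof** For the rates, it suffices to argue along subsequences. We may thus assume $G_B\to G$.

The average distribution of the blocks converges weakly to the distribution of a block under $G$, as is seen from characteristic functions. Its second moments are bounded, so expectations of continuous functions of linear growth also converge. Independence of the blocks and Theorem 1 now give

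$$\|\bar f(\theta^\circ)\|=O_p(B^{-1/2}),\qquad \bar f(\theta)\to F(\theta),\qquad \partial\bar f(\theta^\circ)\to K,$$

with convergence in probability. By (3.2), the first two derivatives of $\bar f$ are $O_p(1)$ uniformly on compact sets. Hence $\bar f\to F$ uniformly on compact sets. In a chart at $\theta^\circ$, we also have

$$\bar f(\theta)=\bar f(\theta^\circ)+K(\theta-\theta^\circ)+o_p(|\theta-\theta^\circ|) \tag{4.2}$$

whenever $\theta\to\theta^\circ$ in probability.

*Case F.* Admissibility and lower semicontinuity give $\liminf\int v_j\,\mathrm dG_B\ge\mathrm E_G[v_j]>0$. With probability tending to one, the search set therefore lies in a fixed compact subset of $\mathcal A$ and contains a point within $O(e_B)$ of $A^*$. The minimizing property and the bound on the first derivative give

$$\|\bar f(\widehat A,\Sigma^*)\|=O_p(B^{-1/2}+e_B).$$

Theorem 2 yields consistency. Theorem 3 and (4.2) yield the rate.

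*Case U.* Comparing (4.1) at $\widehat\theta$ and $\theta^\circ$ gives $J(\widehat\theta)\le J(\theta^\circ)+o_p(1)$ and $\|\bar f(\widehat\theta)\|=O_p(B^{-1/4})$. Theorem 2 yields consistency. Since $J$ is locally Lipschitz, the same comparison gives

$$\|\bar f(\widehat\theta)\|\le\|\bar f(\theta^\circ)\|+O_p(B^{-1/4})\,|\widehat\theta-\theta^\circ|.$$

Theorem 3 and (4.2) yield $|\widehat\theta-\theta^\circ|=O_p(B^{-1/2})$.

Put $\zeta_B=\sqrt B\,\bar f(\theta^\circ)$. At $\theta=\theta^\circ+h/\sqrt B$, the objective multiplied by $\sqrt B$ equals $\|\zeta_B+Kh\|+o_p(1)$ plus a term not depending on $h$, uniformly for bounded $h$. Comparison with the least squares solution and Pythagoras' theorem give

$$\sqrt B(\widehat\theta-\theta^\circ)=-(K^\dagger K)^{-1}K^\dagger\zeta_B+o_p(1),$$

where $K^\dagger$ is the adjoint. The vectors $K^\dagger f(X_b;\theta^\circ)$ are independent, centred and bounded, and their average covariance converges. The central limit theorem completes the proof. □

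## 5 Blocks of Two Observations

**Theorem 5** Let $2\le m\le n$, let $A^*\in\mathcal A$, and let $\Sigma^*$ be any covariance matrix. There are $A'\in\mathcal A$, not equivalent to $A^*$, and laws $G,G'$ with the following properties.

1. Under both laws, all $\kappa_j$ are almost surely symmetric and non-Gaussian, and their eighth moments have finite expectation.
2. A block of length two has the same distribution under $(A^*,\Sigma^*,G)$ and $(A',\Sigma^*,G')$.

Consequently, for $L\le2$, no estimator is consistent for all mixing matrices and all source sequences allowed in Theorem 4, even when $\Sigma^*$ is known.

We will give two sources a common random distribution in each block. Their four values then form a vector in $\mathbb R^4$. Replacing the sources by their normalized sum and difference acts on this vector by

$$O(s)=\tfrac1{\sqrt2}(s_1+s_2,\ s_1-s_2,\ s_3+s_4,\ s_3-s_4).$$

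Let $\Gamma_0$ be the group of signed permutations of $\mathbb R^4$, and let $\Gamma$ be generated by $\Gamma_0$ and $O$. The involution $O$ exchanges the two sets of 24 vectors

$$\{\pm e_i\}\cup\{\tfrac12(\pm1,\pm1,\pm1,\pm1)\}\qquad\text{and}\qquad\{(\pm e_i\pm e_j)/\sqrt2:i<j\}.$$

These are the normalized roots of $F_4$. They form a single $\Gamma$-orbit, so $\Gamma$ is finite, unlike the group in Lemma 3.

Let $\Omega$ be the set of signed permutations of all vectors $(a,b,0,0)$ and $(a,a,b,b)$. Direct substitution shows that $O$, and hence $\Gamma$, preserves $\Omega$.

In the rest of this section, $\kappa$ denotes a symmetric distribution on $\mathbb R$, and $c(\kappa)=1+\int s^8\,\mathrm d\kappa$. Let $\kappa_0$ have density proportional to $\phi(s)(1+\cos s)$.

**Lemma 4** There is an absolute constant $C_0$ with the following property. Let $h$ be a bounded continuous $\Gamma_0$-invariant function on $\mathbb R^4$ such that

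$$\sum_{g\in\Gamma}h\circ g=0,\qquad \int h\,\mathrm d\kappa^{\otimes4}\ge-c(\kappa)\quad\text{for all }\kappa .$$

Then $\int h\,\mathrm d\kappa_0^{\otimes4}\le C_0$.

**Proof** Let $z$ be standard normal in $\mathbb R^4$. For $v\ge1$ and $\omega\in\mathbb R^4$, put

$$H_v(\omega)=v^{-4}\,\mathrm E\Bigl[h(\sqrt v\,z)\prod_l\cos(\omega_lz_l)\Bigr]=v^{-4}\,\mathrm E\bigl[h(\sqrt v\,z)\cos(\omega\cdot z)\bigr].$$

We usually omit the subscript $v$. The function $H$ is $\Gamma_0$-invariant and sums to zero over every $\Gamma$-orbit. In particular, $H(0)=0$. With $\langle\omega\rangle=1+|\omega|$, define

$$\Lambda=\sup_{v\ge1,\ \omega}|H_v(\omega)|/\langle\omega\rangle^5 .$$

This is finite because $h$ is bounded. It suffices to bound $\Lambda$ by an absolute constant, since $\int h\,\mathrm d\kappa_0^{\otimes4}$ is a fixed linear combination of values of $H_1$.

Below, $C$ denotes absolute constants. For a quantity $Y$ depending on frequencies $\omega$, write $Y\succeq0$ if, for every $\delta>0$,

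$$Y\ge-(C_\delta+\delta\Lambda)\langle\omega\rangle^5$$

with $C_\delta$ independent of $h,v,\omega$. Write $Y\approx0$ if both $Y\succeq0$ and $-Y\succeq0$. We will prove $H\approx0$. Taking $\delta=1/2$ then gives $\Lambda\le2C_{1/2}$.

For an even function $p$ with $0\le p\le2$, apply the hypothesis to the density proportional to $\phi(s/\sqrt v)\,p(s/\sqrt v)$. This gives

$$v^{-4}\,\mathrm E\Bigl[h(\sqrt v\,z)\prod_lp(z_l)\Bigr]\ge-C . \tag{5.1}$$

*Step 1: one frequency.* Put $U(a)=H(a,a,0,0)$ and $V(a)=H(a,a,a,a)$ for $a\ge0$. For $p(t)=1+\varepsilon\cos at$ with $|\varepsilon|\le1$, inequality (5.1) reads

$$4\varepsilon H(a,0,0,0)+6\varepsilon^2U(a)+4\varepsilon^3H(a,a,a,0)+\varepsilon^4V(a)\ge-C .$$

Small $\varepsilon$ of either sign gives $H(a,0,0,0)\approx0$. Averaging over the two signs gives $U\succeq0$ when $\varepsilon$ is small, and $6U+V\ge-C$ when $|\varepsilon|=1$. Summing $H$ over the orbit of $(2a,0,0,0)$ gives

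$$H(2a,0,0,0)+2V(a)+3U(\sqrt2a)=0. \tag{5.2}$$

It follows that

$$4U(a)-U(\sqrt2a)\succeq0. \tag{5.3}$$

*Step 2: small frequencies.* Fix a smooth even function $0\le\eta\le1$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $0<a\le1$, use $p(t)=\eta(at)\cos at$ in (5.1). After the change of variable $z\mapsto\sqrt2z$, the difference between $V(a)$ and the left side of (5.1) is $v^{-4}\mathrm E[h(\sqrt{2v}\,z)k_a(z)]$, where

$$k_a(z)=4e^{-|z|^2/2}\Bigl(1-\prod_l\eta(\sqrt2az_l)\Bigr)\prod_l\cos(\sqrt2az_l).$$

This even function vanishes for $|z|\le1/(2\sqrt2a)$. Because of its Gaussian factor, each of its Schwartz seminorms is $O(a^5)$. Hence

$$k_a(z)=\int\hat k_a(\omega)\cos(\omega\cdot z)\,\mathrm d\omega,\qquad \int|\hat k_a(\omega)|\langle\omega\rangle^5\,\mathrm d\omega\le Ca^5 .$$

The difference thus equals $16\int\hat k_aH_{2v}\,\mathrm d\omega$, and so $V(a)\ge-C-Ca^5\Lambda$. By (5.2), for every $\delta>0$,

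$$U(a)\le C_\delta+\delta\Lambda+Ca^5\Lambda,\qquad 0\le a\le1. \tag{5.4}$$

Fix $a_0\in(0,1)$. For $a>a_0$, apply (5.3) repeatedly, dividing the argument by $\sqrt2$ until it lies in $(a_0/\sqrt2,a_0]$, and then use (5.4). An error incurred at the argument $a'$ is multiplied by $(a/a')^4$. Summing the geometric series gives

$$U(a)\le Ca^4\bigl\{a_0\Lambda+(C_\delta+\delta\Lambda)(a_0^{-4}+a)\bigr\}.$$

Choose first $a_0$ and then $\delta$ small. Together with (5.4) for $a\le a_0$, this proves $-U\succeq0$. Therefore $U\approx0$, and $V\approx0$ by (5.2).

*Step 3: the set $\Omega$.* Use $p(t)=1+\varepsilon(\cos at\pm\cos bt)$ with small $\varepsilon$, and average over the sign of $\varepsilon$. This gives

$$U(a)+U(b)\pm2H(a,b,0,0)\succeq0,$$

so $H(a,b,0,0)\approx0$. Next use $p(t)=1+\frac12(\sigma_1\cos at+\sigma_2\cos bt)$, and average over independent signs $\sigma_1,\sigma_2$:

$$\tfrac32\{U(a)+U(b)\}+\tfrac1{16}\{V(a)+6H(a,a,b,b)+V(b)\}\ge-C .$$

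Thus $H\succeq0$ on $\Omega$. Since $\Omega$ is $\Gamma$-invariant and orbit sums vanish, $H\approx0$ on $\Omega$.

*Step 4: all frequencies.* Use $p(t)=1+\frac14\sum_l\sigma_l\cos\omega_lt$. Average over the sign vectors with a prescribed product $\sigma_1\sigma_2\sigma_3\sigma_4=\sigma$. A term survives only if the exponents of the four signs are all even or all odd. Terms of the first kind are values of $H$ on $\Omega$. Those of the second kind contribute $24\sigma H(\omega)/4^4$. Hence $\sigma H(\omega)\succeq0$ for both choices of $\sigma$, which is $H\approx0$. □

**Proof of Theorem 5** Let $\Pi$ denote averaging over $\Gamma$, and fix $C_1>\max(C_0,0)$. Let $\mathcal M$ be the set of finite positive measures $\mu$ on the symmetric distributions with $\int c\,\mathrm d\mu\le C_1$. The function $c\ge1$ has weakly compact sublevel sets, so $\mathcal M$ is convex and weakly compact. Its image under

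$$\mu\longmapsto(I-\Pi)\int\kappa^{\otimes4}\,\mathrm d\mu(\kappa)$$

is convex and compact in the topology defined by bounded continuous functions.

We claim that this image contains $-(I-\Pi)\kappa_0^{\otimes4}$. Otherwise, the Hahn–Banach theorem gives a strictly separating bounded continuous function. Apply $I-\Pi$ to it, average over $\Gamma_0$, and choose the sign suitably. We obtain a $\Gamma_0$-invariant $h$ with $\Pi h=0$ and

$$\int h\,\mathrm d\kappa_0^{\otimes4}+\iint h\,\mathrm d\kappa^{\otimes4}\,\mathrm d\mu(\kappa)>0\qquad\text{for all }\mu\in\mathcal M .$$

Taking $\mu=0$ shows that the first term is positive, and we scale $h$ to make it equal to $C_1$. Taking for $\mu$ the mass $C_1/c(\kappa)$ at $\kappa$ gives $\int h\,\mathrm d\kappa^{\otimes4}\ge-c(\kappa)$. Lemma 4 yields $C_1\le C_0$, a contradiction.

Hence $\kappa_0^{\otimes4}+\int\kappa^{\otimes4}\,\mathrm d\mu$ is $\Gamma$-invariant for some $\mu\in\mathcal M$. Gaussian components are themselves invariant and can be removed. After normalization, we obtain a law $G_0$ on non-Gaussian symmetric distributions such that $\int c\,\mathrm dG_0<\infty$ and $\int\kappa^{\otimes4}\,\mathrm dG_0$ is invariant under $O$.

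Define $G$ by drawing $\kappa_1=\kappa_2$ from $G_0$ and giving all other sources the distribution $\kappa_0$. Replacing $a_1^*,a_2^*$ by $(a_1^*\pm a_2^*)/\sqrt2$ leaves the distribution of a block of length two unchanged. Normalizing the new columns and rescaling the two sources gives $A'$ and $G'$.

Finally, draw the sequence $\kappa^{(b)}$ independently from $G$, or from $G'$. Almost surely it satisfies (2.2), and its empirical distribution converges to an admissible law. An estimator consistent for every such sequence would, by dominated convergence, be consistent in both experiments. The experiments have the same distribution and inequivalent mixing matrices, so this is impossible. □

## 6 Discussion

The three observations in (3.1) have different roles. Two are used to exchange a source, and the exchange is unbiased whatever the source distributions are. The remaining one allows Lemma 1 to turn an equation averaged over blocks into an equation for almost every block, so departures from Gaussianity in different blocks cannot cancel.

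Several ingredients have earlier origins. The Hermite correction for noise and the two-stage scheme are those of Kawanabe and Murata (2000). Testing the factorization of characteristic functions goes back, in ICA, to Eriksson and Koivunen (2003). Equation (3.6) is a constant-regression equation of the type studied by Kagan et al. (1973), and Lemma 2 ends with Maxwell's classical argument.

Small groups of observations with a common hidden distribution were used by Vandermeulen and Scott (2019) for mixture models and by Guo et al. (2023) for causal discovery. The former show that recovering a general mixture of $k$ distributions requires groups of size $2k-1$. Here we do not recover $G$, and groups of three determine the mixing matrix however many components $G$ has.

Our results concern statistical accuracy only. The objective functions are not convex, and we prove neither a bound on computing time nor asymptotic efficiency. We have also kept the means equal to zero and the noise covariance constant. The shortest sufficient block length when these change as well is not determined here.
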